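\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{ass}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator{\av}{av}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\re}{Re}
\newcommand{\cF}{\mathcal F}
\newcommand{\cX}{\mathcal X}
\newcommand{\cB}{\mathcal B}
\newcommand{\bE}{\mathbb E}
\newcommand{\bG}{\mathbf G}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Portfolio Liquidation Games with Disagreement\\ on Resilience and Self-Excitation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
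In the liquidation games with self-exciting order flow of Fu, Horst and Xia, each player may have her own resilience and self-excitation parameters. Equilibria are known to exist under a weak interaction condition. We determine how far this condition can be relaxed when the impact factors are constant in time and self-excitation is below the two decay rates of the model. If all players' parameters are within $\eps\le1$ of such common constants, then a unique equilibrium exists whenever $\eps^2\le c\,(1/N+(\eta_0+\lambda_0)/\gamma)$. Here $\gamma$ bounds the transient impact from above, $\eta_0$ and $\lambda_0$ bound instantaneous impact and risk aversion from below, and $N=\infty$ is the mean-field game. For each fixed horizon this is optimal up to the value of $c$. Beyond it we construct games with stochastic liquidity that have no equilibrium, although no player's model admits price manipulation. Without self-excitation, the $N$-player game is uniquely solvable at every interaction strength if the resilience rates satisfy $(\sum_i\rho^i)(\sum_i1/\rho^i)\le(N+2)^2$. The number $2$ in $N+2$ cannot be increased, even for deterministic liquidity.
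\end{abstract}

\section{Introduction}

Most models of optimal liquidation build on the instantaneous impact of Almgren and Chriss \cite{AC} or on the transient impact of Obizhaeva and Wang \cite{OW}. Graewe and Horst \cite{GH} treated both together under a strict liquidation constraint. When several investors interact and the cost coefficients are random, equilibria are usually obtained under a \emph{weak interaction condition}, which requires the impact of the other players to be small compared with one's own costs; see Fu et al.\ \cite{FGHP}.

Fu, Horst and Xia \cite{FHX} introduced liquidation games in which trades trigger child orders through a Hawkes mechanism. Single player versions are studied in \cite{CHT,FHX2}. A distinctive feature of \cite{FHX} is that each player has her own impact process, with her own resilience $\rho^i$ and Hawkes parameters $\alpha^i,\beta^i$. This is natural if the parameters have to be estimated. The heterogeneity makes no difference to the analysis in that paper \cite[Remark 2.1]{FHX}. Its weak interaction condition \cite[Assumption 3.2]{FHX} implies $\gamma^2<16\eta_0\lambda_0$ whether or not the players agree. Here $\gamma$ is the largest transient impact factor, and $\eta_0,\lambda_0$ are the smallest values of instantaneous impact and risk aversion.

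If all players use the same positive definite impact kernel, then monotonicity arguments make smallness conditions unnecessary in related models. Abi Jaber, Neuman and Vo\ss\ \cite{ANV} solved such games for constant instantaneous impact and a terminal penalty, extending \cite{NV}. Campbell and Nutz \cite{CN2} proved a general uniqueness result. They also showed that equilibria can fail to exist when there is no instantaneous impact at all \cite{CN1}. Casgrain and Jaimungal \cite{CJ} let players disagree on the unaffected price dynamics, but not on the decay of impact. We are not aware of results for player-specific kernels beyond the weak interaction regime.

We show that solvability beyond this regime is governed by the players' disagreement. Throughout, the transient impact factors are constant in time. Fix constants with $0\le\alpha<\min(\beta,\rho)$, and let the possibly random parameters of all players be within $\eps\le1$ of them. We prove that a unique equilibrium exists if
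\begin{equation}\label{eq:main}
\eps^2\le c\left(\frac1N+\frac{\eta_0+\lambda_0}{\gamma}\right),
\end{equation}
where $c$ depends only on $(\alpha,\beta,\rho,T)$ and $1/N=0$ in the mean-field game (MFG). Thus the interaction may be of order $\eps^{-2}$, and it may be arbitrarily strong if $N\le c\eps^{-2}$.

Our main results are two matching counterexamples. One shows that, on each fixed horizon, \eqref{eq:main} is optimal up to the value of $c$, simultaneously in $N$, $\eta_0$ and $\lambda_0$. Two groups of players who disagree only on the self-excitation, or only on the resilience, are enough. For a suitable stochastic instantaneous impact there is then no equilibrium for any non-negative initial portfolios other than zero. Yet each player's problem is strictly convex, and her own model is free of price manipulation.

The other counterexample has deterministic coefficients and identifies the critical constant for exponential kernels. For positive numbers $x^1,\dots,x^N$ put
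\begin{equation}\label{eq:Delta}
\Delta(x):=\Big(\sum_ix^i\Big)^{1/2}\Big(\sum_i\frac1{x^i}\Big)^{1/2}-N,\qquad \vartheta(x):=\frac{\max_ix^i}{\min_ix^i}-1 .
\end{equation}
Without self-excitation and with constant resilience rates, the $N$-player game is always uniquely solvable if $\Delta(\rho)\le2$. It can have no equilibrium if $\Delta(\rho)>2+4\vartheta(\rho)+\vartheta(\rho)^2$. The two bounds merge as $\vartheta\to0$. The negative result also holds with self-excitation, with $\rho^i-\alpha^i$ in place of $\rho^i$.

The existence proofs use weighted monotonicity in the spirit of Rosen \cite{R}, together with the Fourier characterization of manipulation-free kernels \cite{GSS}. For the counterexamples we first design a solution of the adjoint of the equilibrium system and then read off the instantaneous impact from it. This adapts the classical fact that a matrix which strictly reverses the sign of a vector becomes singular after adding a suitable positive diagonal matrix; compare Gale and Nikaido \cite{GN}. The difficulty is to find adapted round trips whose signs are reversed. The resulting instantaneous impact is bounded and bounded away from zero, but it is specially chosen and varies strongly over time.

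Section \ref{sec:game} recalls the game. Section \ref{sec:exist} contains the existence results and Section \ref{sec:non} the counterexamples. Section \ref{sec:bench} compares the bounds in benchmark models.

\textbf{Notation.} We work on a filtered probability space $(\Omega,\cF,(\cF_t),\mathbb P)$ that satisfies the usual conditions and carries an $(\cF_t)$-Brownian motion $W$. The space $L^2$ of square integrable progressive processes on $[0,T]$ has inner product $\langle u,v\rangle=\bE\int_0^Tu_tv_t\,dt$ and norm $\|\cdot\|$. For $u\in L^2$ we put $V^u_t=\int_0^tu_s\,ds$, and we call $u$ a \emph{round trip} if $V^u_T=0$ a.s. We write $(g*u)_t=\int_0^tg(t-s)u_s\,ds$. The Fourier transform of a function $f$, extended by zero to $\mathbb R$, is $\hat f$, and $\|f\|_1$ is its $L^1$-norm.

\section{The liquidation game}\label{sec:game}

\subsection{The model}

Player $i\in\{1,\dots,N\}$ starts with a square integrable, $\cF_0$-measurable portfolio $\cX^i$. A selling rate $\xi^i\in L^2$ is admissible if $X^i=\cX^i-V^{\xi^i}$ vanishes at time $T$. With $\bar\xi=\frac1N\sum_j\xi^j$, her cost is
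\begin{equation}\label{eq:cost}
J^i(\xi)=\bE\int_0^T\Big(\eta^i_t(\xi^i_t)^2+\xi^i_tY^i_t+\lambda^i_t(X^i_t)^2\Big)dt,\qquad Y^i=\gamma^i\,\bG^i\bar\xi .
\end{equation}
The bounded linear operator $\bG^i$ on $L^2$ maps $u$ to the solution $y$ of
\begin{equation}\label{eq:G}
\dot y=-\rho^iy+u+\dot C,\qquad \dot C=-(\beta^i-\alpha^i)C+\alpha^i\,\bE[V^u],\qquad y_0=C_0=0,
\end{equation}
where $C$ is the expected number of net child orders. An equilibrium is an open-loop Nash equilibrium.

In the MFG there is one representative player. An admissible $\xi$ is an equilibrium if it minimizes \eqref{eq:cost} with $Y$ held fixed at the value given by $\bar\xi=\bE[\xi]$. We refer to this game as $N=\infty$ and put $1/N=0$. The symbol $\av$ denotes the average over the players $i$; for $N=\infty$ it has a single term. These are the games of \cite[Section 2.2]{FHX}, with impact factors that are constant in time.

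\begin{ass}
The processes $\eta^i,\lambda^i,\alpha^i,\beta^i,\rho^i$ are bounded and progressive, with $\eta^i\ge\eta_0>0$ and $\lambda^i\ge\lambda_0\ge0$. The $\gamma^i$ are constants in $(0,\gamma]$.
\end{ass}

\subsection{Impact kernels}

We call a constant triple $(\alpha,\beta,\rho)$ \emph{regular} if $0\le\alpha<\min(\beta,\rho)$. For such a triple, solving \eqref{eq:G} gives
\begin{equation}\label{eq:kernel}
\bG u=g*\bE[u]+f*(u-\bE[u]),\qquad f(t)=e^{-\rho t},\quad g(t)=e^{-\rho t}+\alpha\int_0^te^{-\rho(t-s)}e^{-(\beta-\alpha)s}ds .
\end{equation}
If $\alpha=0$ or $\beta=\rho$, then $g(t)=e^{-(\rho-\alpha)t}$. Part (ii) of the next lemma shows that round trips are costly in a regular model, so that it admits no price manipulation.

\begin{lemma}\label{lem:kernel}
For regular triples the following holds.
\begin{itemize}
\item[(i)] $0<f\le g\le1$, $g(0)=1$ and $g'(0)=-(\rho-\alpha)$.
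\item[(ii)] There is $c_0=c_0(\alpha,\beta,\rho,T)>0$ such that $\langle u,\bG u\rangle\ge c_0\|V^u\|^2$ for all round trips $u$.
\item[(iii)] For each $K>0$ there is $L=L(K,T)\ge1$ such that the kernels $g_1,g_2$ of any two regular triples in $[0,K]^3$ satisfy $|g_1'|,|g_2'|\le L$ and $|g_1'-g_2'|\le L\max_{[0,T]}|g_1-g_2|$ on $[0,T]$.
\end{itemize}
\end{lemma}

\begin{proof}
Part (i) follows from \eqref{eq:kernel} and $g(t)\le e^{-\rho t}+\frac\alpha\rho(1-e^{-\rho t})$. For (ii) we compute
\[
\re\hat f(\omega)=\frac{\rho}{\rho^2+\omega^2},\qquad \re\hat g(\omega)=\frac{\beta\rho(\beta-\alpha)+(\rho-\alpha)\omega^2}{(\rho^2+\omega^2)((\beta-\alpha)^2+\omega^2)} .
\]
Both are at least $c'/(1+\omega^2)$ for some $c'>0$. Let $u$ be a deterministic round trip and $V=V^u$. Then $|\hat u|=|\omega\hat V|$ and $|\hat V|^2\le T\|V\|^2$. By Plancherel's theorem,
\[
\langle u,g*u\rangle\ge\frac{c'}{2\pi(1+T^2)}\int_{|\omega|>1/T}|\hat V|^2d\omega\ge\frac{c'(1-1/\pi)}{1+T^2}\|V\|^2,
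\]
and the same holds for $f$. For a general round trip, apply this to $\bE[u]$ and pathwise to $u-\bE[u]$.

For (iii), note that $(\frac d{dt}+\rho)(\frac d{dt}+\beta-\alpha)g=0$. Hence $g_1-g_2$ solves a monic linear ODE of order four whose constant coefficients lie in a compact set. Consider the solutions $y$ of these equations with initial data of norm one. The ratio $\max_{[0,T]}|y'|/\max_{[0,T]}|y|$ is continuous in the coefficients and the initial data, and is therefore bounded. The bound on $g_1',g_2'$ is clear from \eqref{eq:kernel}.
\end{proof}

\section{Existence and uniqueness of equilibria}\label{sec:exist}

\subsection{Characterization of equilibria}

Put $(\Lambda^iu)_t=\int_0^t\lambda^i_sV^u_s\,ds$. On profiles of processes in $L^2$ we define the bounded bilinear form
\begin{equation}\label{eq:B}
\cB(\xi,\zeta)=\av\Big\{\frac2{\gamma^i}\langle\xi^i,\eta^i\zeta^i-\Lambda^i\zeta^i\rangle+\langle\bG^i\bar\xi,\zeta^i\rangle+\frac1N\langle\xi^i,\bG^i\zeta^i\rangle\Big\}.
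\end{equation}
For admissible $\xi^i$ we have $X^i_t=\int_t^T\xi^i_s\,ds$, so that $\langle\xi^i,\Lambda^iu\rangle=\langle\lambda^iX^i,V^u\rangle$. In particular, $-\langle u,\Lambda^iu\rangle=\langle\lambda^iV^u,V^u\rangle$ for round trips $u$. Let $\mathcal R$ be the Hilbert space of profiles of round trips.

\begin{lemma}\label{lem:foc}
Every equilibrium $\xi$ satisfies
\begin{equation}\label{eq:foc}
\cB(\xi,\zeta)=0\quad\text{for all }\zeta\in\mathcal R .
\end{equation}
If each player's cost is convex in her own admissible strategy, then every admissible solution of \eqref{eq:foc} is an equilibrium. If $\cB$ is coercive on $\mathcal R$, then there is exactly one equilibrium for any initial portfolios.
\end{lemma}

\begin{proof}
The $i$-th term in \eqref{eq:B} is the derivative of player $i$'s cost in the direction $\zeta^i$, divided by $\gamma^i$. This proves the first two claims.

For $N=\infty$ the cost is always convex. For $N<\infty$, let $\zeta\in\mathcal R$ have $\zeta^j=0$ for $j\ne i$. The second derivative of $J^i$ in the direction $\zeta^i$ equals $N\gamma^i\cB(\zeta,\zeta)$, so coercivity implies convexity. The admissible profiles form the affine space $(\cX^i/T)_i+\mathcal R$. By the Lax--Milgram theorem it contains exactly one solution of \eqref{eq:foc}.
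\end{proof}

\subsection{Weak disagreement}

Our first result allows for random, time-dependent resilience and Hawkes parameters.

\begin{theorem}\label{thm:exist}
Let $(\alpha,\beta,\rho)$ be regular. There is $c=c(\alpha,\beta,\rho,T)>0$ with the following property. Let $N\in\mathbb N\cup\{\infty\}$ and $\eps\in[0,1]$, and suppose that $|\alpha^i-\alpha|$, $|\beta^i-\beta|$ and $|\rho^i-\rho|$ are bounded by $\eps$ for all $i$. If \eqref{eq:main} holds, then there is exactly one equilibrium for any initial portfolios.
\end{theorem}

\begin{proof}
Let $\bG$ be the operator of $(\alpha,\beta,\rho)$. Write $\bG^iu=V^u+Z^i$ and $\bG u=V^u+Z$, with child order processes $C^i$ and $C$. By \eqref{eq:G}, $\dot Z^i=-\rho^i(V^u+Z^i)+\dot C^i$, and similarly for $Z$. Gronwall's lemma bounds $\|Z\|+\|C\|$ by a multiple of $\|V^u\|$. The pair $(Z^i-Z,C^i-C)$ solves a linear ODE with bounded coefficients, whose source is bounded by a multiple of $\eps(|V^u|+|\bE V^u|+|Z|+|C|)$. Thus $\|\dot Z^i-\dot Z\|\le c_1\eps\|V^u\|$ with $c_1=c_1(\alpha,\beta,\rho,T)$. For a round trip $v$, integration by parts gives
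\begin{equation}\label{eq:pert}
|\langle v,(\bG^i-\bG)u\rangle|=|\langle V^v,\dot Z^i-\dot Z\rangle|\le c_1\eps\|V^v\|\,\|V^u\| .
\end{equation}

Let $\zeta\in\mathcal R$, $x_i=\|V^{\zeta^i}\|$ and $\bar x=\|V^{\bar\zeta}\|$. In both games $\av\langle\bG\bar\zeta,\zeta^i\rangle=\langle\bG\bar\zeta,\bar\zeta\rangle$. Lemma \ref{lem:kernel}(ii), \eqref{eq:pert} and Young's inequality yield
\begin{align*}
\av\langle\bG^i\bar\zeta,\zeta^i\rangle&\ge c_0\bar x^2-c_1\eps\,\bar x\av x_i\ge-\frac{c_1^2\eps^2}{4c_0}\av x_i^2,\\
\frac1N\langle\zeta^i,\bG^i\zeta^i\rangle&\ge\frac{c_0-c_1\eps}{N}\,x_i^2\ge\Big(\frac{c_0}{2N}-\frac{c_1^2\eps^2}{2c_0}\Big)x_i^2 .
\end{align*}
Since $x_i\le T\|\zeta^i\|$, we obtain
\[
\cB(\zeta,\zeta)\ge\frac{\eta_0}\gamma\av\|\zeta^i\|^2+\Big(\frac{\eta_0}{\gamma T^2}+\frac{2\lambda_0}\gamma+\frac{c_0}{2N}-\frac{c_1^2\eps^2}{c_0}\Big)\av x_i^2 .
\]
For small $c$ the bracket is non-negative under \eqref{eq:main}, and Lemma \ref{lem:foc} applies.
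\end{proof}

For exponential kernels there is an explicit condition that does not depend on $T$. We use that the quantity in \eqref{eq:Delta} satisfies
\begin{equation}\label{eq:min}
\Delta(x)=\min_{x^0>0}\sum_{i=1}^N\frac{(x^i-x^0)^2}{2x^ix^0}.
\end{equation}
The minimizer is $x^0=(\sum_ix^i)^{1/2}(\sum_i1/x^i)^{-1/2}$, and it lies between $\min_ix^i$ and $\max_ix^i$.

\begin{theorem}\label{thm:exp}
Let $N<\infty$, and let each player have a regular triple with $\alpha^i=0$ or $\beta^i=\rho^i$. If $\Delta(\rho-\alpha)\le2$ and $\Delta(\rho)\le2$, then there is exactly one equilibrium for all $T$, $\gamma^i$, $\eta^i$, $\lambda^i$ and all initial portfolios.
\end{theorem}

\begin{proof}
By Lemma \ref{lem:foc} it suffices to show that $\sum_i\langle\zeta^i,\bG^i(\zeta^i+\sum_j\zeta^j)\rangle\ge0$. By \eqref{eq:kernel} this sum splits into a part for the means and a part for the fluctuations. Both have exponential kernels, with rates $x^i=\rho^i-\alpha^i$ and $x^i=\rho^i$, respectively.

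Fix a frequency $\omega$ and put $k_j=(x^j+\mathrm i\omega)^{-1}$ for $j=0,\dots,N$, where $x^0$ is the minimizer in \eqref{eq:min}. Then $\re k_j=x^j|k_j|^2$ and $k_j=k_0-(x^j-x^0)k_jk_0$. For $z\in\mathbb C^N$ and $Z=\sum_jz_j$ it follows that
\begin{align*}
\re\sum_{j=1}^N\overline{z_j}\,k_j(z_j+Z)&\ge x^0|k_0Z|^2+\sum_{j=1}^N\Big(x^j|k_jz_j|^2-|x^j-x^0|\,|k_jz_j|\,|k_0Z|\Big)\\
&\ge x^0|k_0Z|^2\Big(1-\frac{\Delta(x)}2\Big)\ge0 .
\end{align*}
Plancherel's theorem, applied pathwise in the case of the fluctuations, completes the proof.
\end{proof}

\section{Non-existence of equilibria}\label{sec:non}

From now on every player has a regular triple. In the MFG the triple is $\cF_0$-measurable and takes two values. By Lemma \ref{lem:kernel}(ii) each player's cost is strictly convex and coercive in her own strategy, so best responses exist and are unique. We call the initial portfolios \emph{long} if all $\cX^i$ are non-negative and not all of them vanish almost surely.

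\subsection{The adjoint system}

The form \eqref{eq:B} can be rewritten as
\begin{equation}\label{eq:adj}
\cB(\xi,\zeta)=\av\Big\langle\xi^i,\frac{2\eta^i}{\gamma^i}\zeta^i+F^i[\zeta]\Big\rangle,\qquad F^i[\zeta]=\Pi[\zeta]+\frac1N\bG^i\zeta^i-\frac2{\gamma^i}\Lambda^i\zeta^i .
\end{equation}
Here $\Pi_t[\zeta]=\bE\int_t^Tg(u-t)\zeta_u\,du$ in the MFG, while for $N<\infty$
\[
\Pi_t[\zeta]=\frac1N\sum_j\int_t^T\Big(f^j(u-t)\,\bE[\zeta^j_u|\cF_t]+(g^j-f^j)(u-t)\,\bE[\zeta^j_u]\Big)du .
\]
The operator $F$ does not involve $\eta$. This reduces non-existence to a sign condition.

For $t_*\in[0,T)$ let $\mathcal S$ be the Banach space of bounded profiles that are progressive for the stopped filtration $(\cF_{t\wedge t_*})$, with the essential supremum norm. If the $\lambda^i$ are constant, the above formulas show that $F$ is a bounded operator on $\mathcal S$.

\begin{lemma}\label{lem:sign}
Let the $\lambda^i$ be constant, let $\zeta_\circ\in\mathcal S\cap\mathcal R$, and let $m^i$ be bounded martingales that are constant on $[t_*,T]$. Suppose that there are constants $b,\kappa>0$ such that, for all $i$, $\int_{t_*}^T|\zeta^i_\circ|\,dt\ge b$ and
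\begin{equation}\label{eq:sign}
|\zeta^i_\circ|\ge b,\qquad\frac{m^i-F^i[\zeta_\circ]}{\zeta^i_\circ}\ge\kappa\qquad\text{on }A^i:=\{\zeta_\circ^i\ne0\}.
\end{equation}
Then there are bounded progressive $\eta^i\ge\gamma^i\kappa/4$ and a non-zero $\zeta\in\mathcal R$ such that, for any initial portfolios and any admissible $\xi$,
\begin{equation}\label{eq:cert}
\cB(\xi,\zeta)=\av\bE[m^i_0\cX^i].
\end{equation}
In particular, if $m_0^i<0$ for all $i$, then there is no equilibrium for long initial portfolios. If $\zeta_\circ$ and $m$ are deterministic, then so are $\eta$ and $\zeta$.
\end{lemma}

\begin{proof}
Put $\chi^i=|\zeta^i_\circ|\one_{(t_*,T]}/\int_{t_*}^T|\zeta^i_\circ|\,dt$. For $\sigma>0$ consider the equation
\[
\zeta^i=\zeta^i_\circ+\sigma\Big(u^i-\chi^i\int_0^Tu^i_t\,dt\Big),\qquad u^i=(m^i-F^i[\zeta])\one_{(A^i)^c}.
\]
The integral of $u^i$ is $\cF_{t_*}$-measurable, so the right-hand side defines an affine map of $\mathcal S$ into itself. For small $\sigma$ it is a contraction. Its fixed point $\zeta$ belongs to $\mathcal R$ and converges uniformly to $\zeta_\circ$ as $\sigma\to0$. It is deterministic if the data are. Define
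\[
\eta^i=\frac{\gamma^i}{2\sigma}\quad\text{on }(A^i)^c,\qquad\eta^i=\frac{\gamma^i(m^i-F^i[\zeta])}{2\zeta^i}\quad\text{on }A^i .
\]
By \eqref{eq:sign}, $\eta^i$ is bounded and at least $\gamma^i\kappa/4$ if $\sigma$ is small. Since $\chi^i=0$ outside $A^i$, the identity $2\eta^i\zeta^i/\gamma^i+F^i[\zeta]=m^i$ holds on both sets. Now \eqref{eq:cert} follows from \eqref{eq:adj} and
\[
\langle\xi^i,m^i\rangle=\bE[m^i_TV^{\xi^i}_T]=\bE[m^i_T\cX^i]=\bE[m^i_0\cX^i].
\]
If the right-hand side of \eqref{eq:cert} is not zero, then no admissible profile satisfies \eqref{eq:foc}.
\end{proof}

\subsection{Deterministic liquidity}

The next theorem is an almost exact converse of Theorem \ref{thm:exp}. It does not require exponential kernels.

\begin{theorem}\label{thm:det}
Let $N<\infty$, let the players have regular triples, and put $\vartheta=\vartheta(\rho-\alpha)$. Suppose that
\begin{equation}\label{eq:super}
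\Delta(\rho-\alpha)>2+4\vartheta+\vartheta^2 .
\end{equation}
Let $T>0$ and $\gamma^i>0$ be arbitrary. Then, for all sufficiently small constants $\lambda^i\ge0$, there are deterministic functions $\eta^i$, bounded and bounded away from zero, such that the game has no equilibrium for any long initial portfolios.
\end{theorem}

In the adjoint profile below, $N-2$ players open positions one after another near time $0$ and close them in reverse order near a time $\tau$. Condition \eqref{eq:super} makes these round trips profitable in total, when valued at $F$. The other two players redistribute the profit so that everybody gains.

\begin{proof}
\textbf{Step 1: volumes.} Put $d_i=1-g^i(\tau)$. By Lemma \ref{lem:kernel}(i), $d_i/\tau\to\rho^i-\alpha^i$ as $\tau\to0$. The functions $\Delta$ and $\vartheta$ are continuous and invariant under scaling. We can therefore fix $\tau\in(0,T)$ such that $d_i\in(0,1)$ and \eqref{eq:super} holds for $d$. From now on $\vartheta=\vartheta(d)$.

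For $x^0$ between $\min_id_i$ and $\max_id_i$, each summand in \eqref{eq:min} is at most $\vartheta^2/2$. Hence $M:=N-2\ge1$, and $\Delta(d_1,\dots,d_M)>2+4\vartheta$. Let $d_0$ be the minimizer in \eqref{eq:min} for these $M$ numbers. For $i\le M$ put $v_i=d_0/d_i-1$, and let
\[
S=\sum_iv_i,\qquad D=\sum_id_iv_i,\qquad\mu=\max_i|v_i|,\qquad\mu'=\max_id_i|v_i| .
\]
A direct computation gives
\[
S=\Delta(d_1,\dots,d_M),\qquad D=-d_0S,\qquad\sum_id_iv_i^2=2d_0S,\qquad\mu\le\vartheta,\qquad\mu'\le\vartheta d_0 .
\]
Since $S>2+4\vartheta$ implies $(S-2\vartheta)^2>2S$, we conclude that
\begin{equation}\label{eq:budget}
S>2\mu,\qquad 2\mu'+\frac{\sum_id_iv_i^2}{S-2\mu}<-D .
\end{equation}
Only \eqref{eq:budget} is used below. After a small perturbation of $v$ we may thus assume that all $v_i\ne0$. We call $i$ a seller if $v_i>0$ and a buyer otherwise. Both kinds occur because $S>0>D$.

\textbf{Step 2: order of trades.} Sort the sellers by decreasing $d_i|v_i|$, and do the same for the buyers. We merge the two lists in alternating blocks, starting with sellers, and call the running sum of the $v_i$ the \emph{level}. While buyers remain, a block of sellers continues as long as the level stays below $S$. A block of buyers continues as long as buyers remain and the level stays positive. Once the buyers are exhausted, the remaining sellers form the last block.

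This produces seller blocks $U_1,\dots,U_{n+1}$ and buyer blocks $B_1,\dots,B_n$, in the order $U_1,B_1,U_2,\dots,U_{n+1}$. They are non-empty because $S>2\mu$ and the final level is $S$. Relabel the players in this order and put $\ell_i=v_1+\dots+v_i$. Then $\ell_0=0$, $\ell_M=S$, and $0<\ell_i<S$ otherwise.

For $k\le n$ the block $U_k$ starts at a level at most $\mu$ and ends at a level at least $S-\mu$. By the sorting,
\[
\max_{U_{k+1}}d_i|v_i|\le\min_{U_k}d_i|v_i|\le\frac{\sum_{U_k}d_iv_i^2}{S-2\mu}.
\]
The same estimate holds for $B_k$ and $B_{k+1}$ if $k<n$. The maxima over $U_1$ and $B_1$ are at most $\mu'$. By \eqref{eq:budget} we can therefore choose numbers
\begin{equation}\label{eq:ab}
a_k>\max_{U_k}d_i|v_i|,\qquad b_k>\max_{B_k}d_i|v_i|\qquad\text{with}\qquad\sum_{k=1}^{n+1}a_k+\sum_{k=1}^nb_k=-D .
\end{equation}

\textbf{Step 3: the profile.} The profile $\zeta_\circ$ consists of two rounds of trades, which start at times $0$ and $\tau$. Within a round the trades are executed one after another, each at a constant rate over an interval of small length $w$.
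\begin{itemize}
\item In the first round, players $i=1,\dots,M$ sell $v_i$, in this order. Player $N-1$ buys $a_k+b_k$ between $U_k$ and $B_k$ for $k\le n$, and sells everything at the end of the round.
\item In the second round, players $i=M,\dots,1$ sell $-v_i$, in this order. Player $N$ sells $a_{k+1}+b_k$ between $U_{k+1}$ and $B_k$ for $k\le n$, and buys everything back at the end of the round.
\end{itemize}
All strategies are round trips. Put $v_{N-1}=v_N=0$, and assume first that $\lambda^i=0$. Then
\[
NF^i_t[\zeta_\circ]=\sum_j\int_t^Tg^j(u-t)\zeta^j_{\circ,u}\,du+\int_0^tg^i(t-u)\zeta^i_{\circ,u}\,du .
\]
Up to $O(w)$, the kernel $g^j$ equals $1$ within a round and $1-d_j$ across rounds. Hence, uniformly up to $O(w)$,
\begin{equation}\label{eq:rounds}
NF^i_t[\zeta_\circ]=\begin{cases}D-(\text{net sales of the other players before }t)&\text{in the first round},\\ -d_iv_i+(\text{net sales of the other players after }t)&\text{in the second round}.\end{cases}
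\end{equation}

\textbf{Step 4: signs.} We need constants $m^i<0$ such that player $i$ sells only where \eqref{eq:rounds} is below $Nm^i$ and buys only where it is above $Nm^i$.

For player $N-1$, the value \eqref{eq:rounds} is $D-S<0$ at her sale and strictly larger at her purchases. For player $N$, it is $0$ at her purchase and strictly negative at her sales. So suitable $m^{N-1},m^N<0$ exist.

For $i\le M$, let $P_i$ be the amount bought by player $N-1$ before $i$ opens her position. Let $Q_i$ be the amount sold by player $N$ before $i$ closes it. The values \eqref{eq:rounds} at her opening and closing trades are
\[
F^i_{\rm op}=D-\ell_{i-1}+P_i,\qquad F^i_{\rm cl}=-d_iv_i-\ell_{i-1}-Q_i .
\]
On $U_k$ we have $P_i=\sum_{j<k}(a_j+b_j)$, and on $B_k$ we have $P_i=\sum_{j\le k}(a_j+b_j)$. On both, $Q_i=\sum_{j=k}^n(a_{j+1}+b_j)$. Thus \eqref{eq:ab} gives
\[
F^i_{\rm op}-F^i_{\rm cl}=\begin{cases}d_iv_i-a_k<0,&i\in U_k,\\ d_iv_i+b_k>0,&i\in B_k.\end{cases}
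\]
Moreover $F^i_{\rm cl}<0$. This is clear for sellers, and for buyers it follows from $\ell_{i-1}>|v_i|>d_i|v_i|$. We take for $Nm^i$ a negative number strictly between $F^i_{\rm op}$ and $F^i_{\rm cl}$.

All these inequalities are strict. They persist for the exact values of $F^i[\zeta_\circ]$ if $w$ and the $\lambda^i$ are small. Lemma \ref{lem:sign} with $t_*=0$ completes the proof.
\end{proof}

\subsection{Stochastic liquidity}

Theorem \ref{thm:det} gives no quantitative lower bound on $\eta^i$ and does not cover the MFG. We now show that all three terms in \eqref{eq:main} have the correct order.

In a \emph{two-type game}, $\lceil N/2\rceil$ players use one regular triple and the others use a second one. If $N=\infty$, the type is $\cF_0$-measurable and each type has probability $1/2$. In both cases $\gamma^i=\gamma$, and $g_1,g_2$ denote the two kernels.

\begin{theorem}\label{thm:stoch}
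For all $K,T>0$ there is a constant $C=C(K,T)$ with the following property. Consider a two-type game with $2\le N\le\infty$, triples in $[0,K]^3$ and $\lambda^i=\lambda_0\ge0$. Let $\eta_0>0$, and suppose that $\eps:=\max_{[0,T]}|g_1-g_2|$ satisfies
\begin{equation}\label{eq:large}
\eps^2\ge C\left(\frac1N+\frac{\eta_0+\lambda_0}\gamma\right).
\end{equation}
Then there are bounded progressive $\eta^i\ge\eta_0$ such that the game has no equilibrium for any long initial portfolios.
\end{theorem}

In the adjoint profile, the two types take opposite positions whose contributions to $\Pi$ cancel up to order $\eps$. The second type gains an amount of order $\eps^2$. The first type is compensated by a chance of order $\eps$ to close its position on better terms.

\begin{proof}
Let $L$ be as in Lemma \ref{lem:kernel}(iii) and put $H=(g_2-g_1)/\eps$. Then $\eps\le1$, $H(0)=0$ and $|H'|\le L$. The maximum $1$ of $|H|$ is attained at a time $\hat t\in[1/L,T]$. Put $a=\hat t-1/(2L)$. After exchanging the types if necessary, $-1\le H(a)\le-1/2$. Set
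\[
w=\frac1{1000L},\qquad\delta=\frac1{5000},
\]
and consider the following subintervals of $[0,T]$:
\[
I_0=[0,w),\quad I_0'=[w,2w),\quad I_1=[a,a+w),\quad I_1'=[a+w,a+2w).
\]

\textbf{Step 1: a function that is constant on $I_0$ and $I_1$.} Let $h=(\one_{I_1}-\one_{I_0})/w$. For $r\in L^1(0,T)$ put
\[
\psi(t)=\int_t^T\big(g_1(u-t)r(u)+H(u-t)h(u)\big)du,\qquad\varphi(t)=\int_t^T\big(g_1'(u-t)r(u)+H'(u-t)h(u)\big)du .
\]
Then $\psi'=-r-\varphi$ and $|\varphi|\le L(\|r\|_1+2)$. For $s\in[\frac15,\frac32]$ we look for $r$ that vanishes outside the four intervals and satisfies
\[
r=-\varphi\ \text{ on }I_0\cup I_1,\qquad r=\frac{q_0}w\ \text{ on }I_0',\qquad r=-\frac{q_1}w\ \text{ on }I_1',
\]
where $q_0=s-\int_{I_0}r$ and $q_1=s+\int_{I_1}r$. This is a fixed point problem for $\tilde r=r\one_{I_0\cup I_1}$ in $L^1$, with Lipschitz constant $4wL<1$. It has a unique solution, which is affine in $s$. From $\|r\|_1\le3+2\|\tilde r\|_1$ and $\|\tilde r\|_1\le2wL(\|r\|_1+2)$ we get
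\begin{equation}\label{eq:bounds}
\|r\|_1\le4,\qquad|\varphi|\le6L=\frac{0.006}w,\qquad0.19\le q_0,q_1\le1.51 .
\end{equation}

By construction, $\psi$ equals a constant $y_0$ on $I_0$ and a constant $y_1$ on $I_1$. The integrals of $r$ over $I_0\cup I_0'$ and $I_1\cup I_1'$ are $s$ and $-s$. Evaluating $\psi$ at $a$ and at $0$, and using the Lipschitz bounds, we find
\[
|y_1+s|\le0.01,\qquad|y_0-s(1-g_1(a))-H(a)|\le0.01 .
\]
Hence $y_0-y_1$ is within $0.02$ of $s(2-g_1(a))+H(a)$. It is negative for $s=\frac15$ and at least $0.48$ for $s=\frac32$. We fix $s$ such that
\begin{equation}\label{eq:levels}
y_0-y_1=2\delta\eps,\qquad\text{and note that}\quad y_1\le-0.19 .
\end{equation}
By \eqref{eq:bounds}, $\psi'<0$ on $I_0'$ and $\psi'\ge0.18/w$ on $I_1'$. Therefore
\begin{equation}\label{eq:psi}
\psi\le y_0\text{ on }I_0\cup I_0',\qquad\psi\ge y_1\text{ on }I_1\cup I_1',\qquad\psi\ge y_1+0.09\text{ on the second half of }I_1' .
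\end{equation}

\textbf{Step 2: the profile.} The total flows of the two types will be $z_1=\eps r-h$ and $z_2=h$. By \eqref{eq:bounds}, $z_1$ is positive on $I_0\cup I_0'$ and negative on $I_1\cup I_1'$, and $0.19\eps/w\le|z_1|\le1.51/w$ on these sets. Its integrals over them are $v$ and $-v$, where $v=1+\eps s\le2.5$.

Let $n_1,n_2\in[\frac13,\frac23]$ be the proportions of the two types. Choose $p\in[\eps/60,\eps/30]$ such that $pn_1N$ is an integer if $N<\infty$. This is possible for $C\ge180$, because then $N\ge180/\eps$. Since $pv\le\eps q_1/2$, there is a terminal subinterval $I^*$ of the second half of $I_1'$ with $\int_{I^*}z_1=-pv$.

Using $W_a-W_{2w}$, draw a uniformly distributed subset of exactly $pn_1N$ players of type 1. Let $E^i$ be the event that player $i$ is drawn. In the MFG, let $E^i$ be an event of probability $p$ determined by the same increment. In both cases $E^i$ belongs to $\cF_a$, has probability $p$ and is independent of $\cF_{2w}$. Put $\zeta^i_\circ=z_2/n_2$ for type 2, and
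\[
\zeta^i_\circ=\frac{z_1}{n_1}\Big(\one_{I_0\cup I_0'}+\frac{\one_{(E^i)^c}}{1-p}\one_{(I_1\cup I_1')\setminus I^*}+\frac{\one_{E^i}}p\one_{I^*}\Big)\qquad\text{for type 1}.
\]
These are round trips, and $\zeta_\circ\in\mathcal S$ for $t_*=a$. Each $|\zeta^i_\circ|$ is bounded away from zero on $A^i$, and $\int_a^T|\zeta^i_\circ|\,dt\ge1$. Since $|z_1|\le1.51\eps/w$ on $I^*$, we also have
\begin{equation}\label{eq:size}
|\zeta^i_\circ|\le\frac{300}w,\qquad\int_0^T|\zeta^i_\circ|\,dt\le15 .
\end{equation}
For $N<\infty$, the sum of $\zeta^i_\circ/N$ over the players of type $k$ equals $z_k$ in every scenario. For $N=\infty$ we have $\bE[\zeta_\circ\one_{\{\text{type }k\}}]=z_k$. In both cases
\[
\Pi_t[\zeta_\circ]=\sum_{k=1,2}\int_t^Tg_k(u-t)z_k(u)\,du=\eps\psi(t).
\]

\textbf{Step 3: signs.} Put $m^i_t=\eps\,\bE[M^i|\cF_t]$, where
\[
M^i=y_1-\delta\eps+\tfrac1{20}\one_{E^i}\quad\text{for type 1},\qquad M^i=y_1+\delta\eps\quad\text{for type 2}.
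\]
By \eqref{eq:levels}, $m^i_0<0$. We claim that
\begin{equation}\label{eq:margin}
\sgn(\zeta^i_\circ)\,(m^i-\eps\psi)\ge\delta\eps^2\quad\text{on }A^i .
\end{equation}
Type 2 buys on $I_0$, where $\psi=M^i+\delta\eps$, and sells on $I_1$, where $\psi=M^i-\delta\eps$. Type 1 sells on $I_0\cup I_0'$, where \eqref{eq:levels} and \eqref{eq:psi} give
\[
\bE[M^i|\cF_t]-\psi\ge\frac p{20}-3\delta\eps\ge\delta\eps .
\]
On $(E^i)^c$ she buys at times where $\psi\ge y_1=M^i+\delta\eps$. On $E^i$ she buys on $I^*$, where $\psi\ge y_1+0.09\ge M^i+\delta\eps$. This proves \eqref{eq:margin}.

It remains to control the other two terms of $F^i$. By \eqref{eq:size} and Lemma \ref{lem:kernel}(i),
\[
|F^i[\zeta_\circ]-\eps\psi|\le\frac{30}N+\frac{30T\lambda_0}\gamma .
\]
By \eqref{eq:large} this is at most $\delta\eps^2/2$ if $C\ge60(1+T)/\delta$. Then \eqref{eq:sign} holds with $\kappa=\delta w\eps^2/600$. If also $C\ge2400/(\delta w)$, then $\gamma\kappa/4\ge\eta_0$. Lemma \ref{lem:sign} completes the proof.
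\end{proof}

\begin{remark}\label{rem:match}
Suppose that the two triples differ by $\eps'$ in $\alpha$ only, or in $\rho$ only. Then $|g_1'(0)-g_2'(0)|=\eps'$, and Lemma \ref{lem:kernel}(iii) gives $\eps\ge\eps'/L$. So Theorem \ref{thm:stoch} applies as soon as $(\eps')^2\ge CL^2(1/N+(\eta_0+\lambda_0)/\gamma)$. Hence only the constant in \eqref{eq:main} can be improved.
\end{remark}

\section{Benchmark models}\label{sec:bench}

Fix the horizon, the impact factors and the players' regular triples. We call the game \emph{always solvable} if it has exactly one equilibrium for all $\eta^i,\lambda^i$ and all initial portfolios, with no restriction on $\eta_0>0$ and $\lambda_0\ge0$.

\subsection{The mean-field game}

\begin{corollary}
A two-type MFG is always solvable if and only if $g_1=g_2$ on $[0,T]$.
\end{corollary}

\begin{proof}
The MFG depends on the triples only through $g_1$ and $g_2$. If they coincide, apply Theorem \ref{thm:exist} with $\eps=0$. Otherwise apply Theorem \ref{thm:stoch} with small $\eta_0$ and $\lambda_0$.
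\end{proof}

\subsection{Exponential kernels}

Theorems \ref{thm:exp} and \ref{thm:det} give the following result. In its second case the players disagree on the self-excitation only.

\begin{corollary}
Let $N<\infty$. Suppose that all $\alpha^i$ vanish, or that all $\beta^i$ and $\rho^i$ equal one common constant. Put $\vartheta=\vartheta(\rho-\alpha)$. The game is always solvable if $\Delta(\rho-\alpha)\le2$, and it is not always solvable if $\Delta(\rho-\alpha)>2+4\vartheta+\vartheta^2$.
\end{corollary}

For two groups of equal size,
\[
\Delta=N\Big(\frac{2+\vartheta}{2\sqrt{1+\vartheta}}-1\Big).
\]
The critical number of players is therefore $(16+o(1))\vartheta^{-2}$ as $\vartheta\to0$. In particular, the bound $2$ in Theorem \ref{thm:exp} cannot be replaced by any larger number. If the two rates differ by ten percent, the game is always solvable for even $N\le1760$, and it is not for even $N\ge2124$.

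\subsection{Multiplicity and instability}

Uniqueness fails together with existence in the following cases.

\begin{proposition}
For zero initial portfolios, the games of Theorem \ref{thm:det} and the MFGs of Theorem \ref{thm:stoch} have a continuum of equilibria.
\end{proposition}

\begin{proof}
Consider $\cB$ on the deterministic profiles in $\mathcal R$ in the first case, and on all of $\mathcal R$ in the second. The first term in \eqref{eq:B} is coercive. The remaining terms are given by compact operators, since convolution with $g^i$ is compact on $L^2(0,T)$. By \eqref{eq:cert} there is $\zeta\ne0$ with $\cB(\cdot,\zeta)=0$. The Fredholm alternative yields $\xi\ne0$ with $\cB(\xi,\cdot)=0$. In the first case this identity extends to all of $\mathcal R$, because $\cB(\xi,\zeta')=\cB(\xi,\bE[\zeta'])$. By Lemma \ref{lem:foc}, every multiple of $\xi$ is an equilibrium.
\end{proof}

\begin{remark}
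The counterexamples also rule out a priori bounds for nearby coefficients. Fix long initial portfolios and replace $\eta^i$ by $\tilde\eta^i$ with $|\tilde\eta^i-\eta^i|\le\sigma$. By \eqref{eq:foc} and \eqref{eq:cert}, any equilibrium of the new game satisfies
\[
\av\frac2{\gamma^i}\langle\xi^i,(\tilde\eta^i-\eta^i)\zeta^i\rangle=-\av\bE[m^i_0\cX^i]>0 .
\]
Its norm is therefore at least a constant multiple of $1/\sigma$.
\end{remark}

We do not know the exact threshold for a fixed number of players, nor whether the order $\eta_0/\gamma\asymp\eps^2$ in Theorem \ref{thm:stoch} can be reached with deterministic liquidity.

\end{document}
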